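# Necessary and Sufficient Stationarity Conditions for the Smooth Reformulation of Affine Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Karush–Kuhn–Tucker system of a quasi-variational inequality can be written as a smooth equation with sign constraints. We ask when all constrained stationary points of its squared residual are solutions. For affine problems under a rank condition, this holds for all feasible constant terms if and only if the Jacobian is nonsingular at all interior points and every feasible instance is solvable. When the system reduces to a linear complementarity problem, this means that its matrix is both $P_0$ and $Q_0$. For a single affine problem, nonsingularity alone excludes nonoptimal stationary points from every bounded level set. For nonlinear problems, the $P_0$ and $Q_0$ properties can replace positive semidefiniteness in two known sufficient conditions. Finally, we treat games with shared linear constraints, one variable per player, and separable costs with positive second derivatives. There, the exact condition is semimonotonicity.

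**Keywords** Quasi-variational inequality · Generalized Nash equilibrium problem · Nonoptimal stationary points · $P_0$ matrix · $Q_0$ matrix

**Mathematics Subject Classification** 65K10 · 90C33

## 1 Introduction

A quasi-variational inequality (QVI) is a variational inequality whose feasible set moves with the unknown. Such problems go back to impulse control [1] and include convex generalized Nash equilibrium problems (GNEPs). Many algorithms write the Karush–Kuhn–Tucker (KKT) system either as a nonsmooth equation or as a smooth equation with sign constraints, and then reduce the residual; see [2–4]. One therefore needs to know when stationary points of the residual norm are solutions.

Dreves and Sagratella [4] compared the two reformulations through a reduced matrix $M$. For the nonsmooth one, the $P_0$ property of $M$ excludes nonoptimal stationary points. For the smooth one, they showed that it does not. They assumed instead that $M$ is a $P$ matrix, or that it is positive semidefinite and satisfies a further condition. This gap led them to prefer the nonsmooth reformulation for projected gradient methods.

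We ask what the smooth reformulation really needs. For affine problems with varying constant terms, the only requirement beyond the $P_0$ property is that feasible instances have a solution. Thus, an existence statement already forces every stationary point of a nonconvex quartic function to be a global minimizer.

The closest earlier work concerns complementarity problems. Moré [5] gave a regularity condition that decides whether a given stationary point is a solution. Row sufficiency is used for a closely related merit function in [6], and further sufficient conditions appear in [7]. The model for our main theorem is the result of Cottle, Pang and Venkateswaran [8]: the KKT points of the standard quadratic program solve the linear complementarity problem (LCP), for all constant terms, exactly when the matrix is row sufficient.

We obtain the strictly larger class $P_0\cap Q_0$. Aganagić and Cottle [9, 10] characterized $P_0\cap Q$ and $P_0\cap Q_0$ in other terms, and a recent proof of Stone's conjecture [11] identifies the latter with the fully semimonotone $Q_0$ matrices. To our knowledge, this class has not been characterized through stationary points before. Our proofs use the known technique of approximation by injective maps [12], and one step follows a perturbation argument from [9].

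Section 2 introduces the notation and a sign condition. In Sect. 3, Proposition 3.1 shows that this condition describes $P_0\cap Q_0$, Theorem 3.1 is the main result, and Theorem 3.2 treats bounded level sets. In Sect. 4, Theorem 4.1 extends [4, Theorems 3.2 and 5.1], and Proposition 4.1 gives an application to implicit obstacle problems. Section 5 contains the characterization for games with one variable per player.

## 2 Problem Definition, Assumptions and Motivation

Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, and let $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be $C^2$ with each $g_i(\cdot,x)$ convex. With $K(x):=\{y: g(y,x)\le0\}$, the QVI asks for $x\in K(x)$ such that $F(x)^\top(y-x)\ge0$ for all $y\in K(x)$. Put

$$h(x):=g(x,x),\qquad L(x,\lambda):=F(x)+\nabla_yg(x,x)\lambda .$$

The KKT points are the zeros of

$$H(x,\lambda,w):=\begin{pmatrix}L(x,\lambda)\\ h(x)+w\\ \lambda\circ w\end{pmatrix}\quad\text{in}\quad\Omega:=\mathbb R^n\times\mathbb R^m_+\times\mathbb R^m_+,$$

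where $\circ$ is the componentwise product. A *constrained stationary point* satisfies the first-order conditions for minimizing $\Theta:=\frac12\|H\|^2$ over $\Omega$. It is *nonoptimal* if it is not a zero of $H$. We keep the labels of [4] for the following facts:

- (F5) there is no nonoptimal constrained stationary point;
- (F6) the Jacobian $JH(x,\lambda,w)$ is nonsingular whenever $\lambda>0$ and $w>0$.

At a given point, we write

$$G:=J_xL(x,\lambda),\qquad A:=\nabla_yg(x,x)^\top,\qquad B:=Jh(x),$$

and $M:=BG^{-1}A^\top$ if $G$ is nonsingular. We use the following matrix classes [13]:

- $M$ is a $P_0$ matrix if its principal minors are nonnegative.
- $M$ is an $S$ matrix if $Mv>0$ for some $v>0$.
- $M$ is a $Q_0$ matrix if the LCP $w=q+M\lambda$, $\lambda,w\ge0$, $\lambda\circ w=0$ is solvable whenever its linear conditions are consistent. It is a $Q$ matrix if the LCP is solvable for every $q$.
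- $M$ is row sufficient if $u\circ M^\top u\le0$ implies $u\circ M^\top u=0$.
- $M$ is semimonotone if every nonzero $v\ge0$ has an index with $v_i>0$ and $(Mv)_i\ge0$. This class is closed under transposition.

The QVI is *affine* if $F(x)=Gx+c$ and $g(y,x)=Ay+(B-A)x-b$. We regard $G,A,B$ as fixed and call $(c,b)$ the *data*. The data are *feasible* if the linear equations $L=0$, $h+w=0$ have a solution in $\Omega$, and *solvable* if $H$ has a zero in $\Omega$. If the constraints include a box, feasibility just means that $x\in K(x)$ for some $x$.

For an affine QVI, [4, Theorem 4.1] states that (F6) is equivalent to:

- (A5) the numbers $\det\begin{pmatrix}G&A_{J\bullet}^\top\\-B_{J\bullet}&0\end{pmatrix}$, $J\subseteq\{1,\dots,m\}$, are not all zero, and no two have opposite signs.

If $G$ is nonsingular, (A5) says that $M$ is a $P_0$ matrix [4, Corollary 4.1], and the KKT system reduces to the LCP with $q=b+BG^{-1}c$. We allow singular $G$ under the rank condition

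- (R) the matrices $(G\;\;A^\top)$ and $(G^\top\;\;B^\top)$ have rank $n$.

It holds if $G$ is nonsingular, if box constraints are present, or if (F6) holds. We assume (R) for the rest of this section.

We view $z=(\lambda,w)$ as a list of $m$ pairs $z_i=(\lambda_i,w_i)$. Inequalities are componentwise. A pair $\xi=(\xi^1,\xi^2)$ is *reversed* if $\xi^1\xi^2<0$, and a *falling line* is the span of a reversed pair. Let $\Gamma:=\{\xi\ge0:\xi^1\xi^2=0\}$, and define

$$V:=\{(\lambda,w): Gx+A^\top\lambda=0,\ Bx+w=0\text{ for some }x\}.$$

By (R) and a dimension count, $\dim V=m$ and

$$V^\perp=\{(Ap,u): G^\top p+B^\top u=0\},\tag{1}$$

where $(p,u)$ is determined by $(Ap,u)$. In the affine case, the vectors $(\lambda,w)$ that solve the linear equations for given data form a translate of $V$. Every translate arises in this way.

The following notions apply to any $m$-dimensional subspace $V\subseteq(\mathbb R^2)^m$.

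- $V$ is a *$P_0$ space* if it has no nonzero element all of whose pairs are zero or reversed.
- $V$ is a *$Q_0$ space* if every translate that meets $\mathbb R^{2m}_+$ also meets $\Gamma^m$.
- A *certificate* is a vector $\omega\in V^\perp$ such that, for each $i$, either $\omega_i\ge0$ or $\omega_i<0$.

The first property means that $V\cap\prod_i\ell_i=\{0\}$ for all falling lines $\ell_i$. Since both spaces have dimension $m$, it is equivalent to

$$V^\perp\cap\textstyle\prod_i\ell_i^\perp=\{0\}\quad\text{for all falling lines }\ell_1,\dots,\ell_m.\tag{2}$$

For $\lambda,w>0$, the kernel of $JH$ is isomorphic to $V\cap\prod_i(w_i,\lambda_i)^\perp$. Hence, in the affine case, $V$ is a $P_0$ space exactly when (A5) holds. It is a $Q_0$ space exactly when all feasible data are solvable.

Now consider any QVI and a point of $\Omega$. Put $p:=L(x,\lambda)$, $u:=h(x)+w$ and $\omega:=(Ap,u)$. Differentiating $\Theta$ shows that the point is constrained stationary if and only if $G^\top p+B^\top u=0$ and each $i$ satisfies one of

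- (S1) $z_i>0$ and $\omega_i=-\lambda_iw_i\,(w_i,\lambda_i)$;
- (S2) $z_i\in\Gamma$, $\omega_i\ge0$ and $\langle\omega_i,z_i\rangle=0$.

In that case $\omega$ is a certificate, and $H=0$ if and only if $\omega=0$. This motivates our sign condition:

- (A6) every certificate is nonnegative.

For nonsingular $G$ we have $\omega=(-M^\top u,u)$. Then (A6) says: if every $i$ satisfies either $u_i\ge0\ge(M^\top u)_i$ or $u_i<0<(M^\top u)_i$, then $u\ge0$. Row sufficient matrices, and in particular positive semidefinite ones, satisfy (A6).

## 3 Stationarity Results for Affine QVIs

Let $\pi$ be the orthogonal projection onto $V^\perp$. For $\varepsilon\ge0$, let $T_\varepsilon$ act on every pair by

$$T_\varepsilon(\xi^1,\xi^2):=(\xi^1-\varepsilon\xi^2,\ \xi^2-\varepsilon\xi^1).$$

We begin with the approximation tool.

**Lemma 3.1** *Let $V$ be a $P_0$ space. Let $X=X_1\times\dots\times X_m$, where each $X_i$ is a falling line or a set $\{\xi\ge0:\xi^1\xi^2=\gamma_i\}$ with $\gamma_i\ge0$.*

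*(a) If $\varepsilon>0$, $\pi T_\varepsilon v=0$ and $v_i^1v_i^2\le0$ for all $i$, then $v=0$.*

*(b) For $\varepsilon>0$, the map $\pi T_\varepsilon:X\to V^\perp$ is open.*

*(c) Let $z\in X$, and let $X\cap(z+V)$ be bounded. Then there are a compact set $Y\subseteq X$ and an open ball $U\subseteq V^\perp$ around $\pi z$ such that $U\subseteq\pi T_\varepsilon Y$ for all small $\varepsilon\ge0$.*

**Proof** The product of the coordinates of $T_\varepsilon\xi$ is $(1+\varepsilon^2)\xi^1\xi^2-\varepsilon\|\xi\|^2$. In (a), every nonzero pair of $v$ is therefore mapped to a reversed pair. Since $T_\varepsilon v\in V$, we get $v=0$.

The difference of two points of $X_i$ has a nonpositive coordinate product. By (a), $\pi T_\varepsilon$ is injective on $X$. As $X$ is homeomorphic to $\mathbb R^m$, invariance of domain gives (b).

For (c), choose $\rho$ larger than the norms of all points of $X\cap(z+V)$. Let $Y$ and $Y'$ consist of the points of $X$ with norm at most $\rho$ and equal to $\rho$, respectively. Both sets are compact, and $\pi z\notin\pi Y'$. Take an open ball $U$ around $\pi z$ whose closure misses $\pi Y'$. For small $\varepsilon>0$, the ball $U$ contains $\pi T_\varepsilon z$ and misses $\pi T_\varepsilon Y'$. Thus,

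$$U\cap\pi T_\varepsilon Y=U\cap\pi T_\varepsilon(Y\setminus Y')$$

is nonempty, closed in $U$, and open by (b). So it equals $U$. The case $\varepsilon=0$ follows by compactness of $Y$. □

The next lemma is the key step. It shows that solvability survives when one complementarity condition is replaced by a linear equation with positive coefficients.

**Lemma 3.2** *Let $V$ be a $P_0$ and $Q_0$ space, let $d\in\mathbb R^2$ be positive, and put $\ell:=d^\perp$. If $a_i\ge0$ for $i<m$ and $\langle d,a_m\rangle\ge0$, then $a+V$ meets $\Gamma^{m-1}\times\ell$.*

**Proof** Partition $\Gamma^{m-1}\times\mathbb R^2$ into cells $E=E_1\times\dots\times E_{m-1}\times\mathbb R^2$, where each $E_i$ is $\{0\}$ or an open half-axis. Call $a$ generic if it lies in none of the proper subspaces of the form $V+\operatorname{span}E$. The admissible vectors $a$ form a convex set with nonempty interior, so the generic ones are dense among them. The set $V+(\Gamma^{m-1}\times\ell)$ is a finite union of polyhedral cones, hence closed. We may therefore assume that $a$ is generic.

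Consider the planar set

$$\Sigma:=\{z_m: z\in a+V,\ z_i\in\Gamma\text{ for }i<m\}.$$

It is closed, being a finite union of polyhedra. Applying the $Q_0$ property to $a-(0,\dots,0,r)+V$ gives

$$\Sigma\cap(r+\Gamma)\neq\emptyset\quad\text{whenever } r\le\xi\text{ for some }\xi\in\Sigma\cup\{a_m\}.\tag{3}$$

We claim that $\Sigma$ is totally ordered. Otherwise, $a+V$ contains $z,z'\in\Gamma^{m-1}\times\mathbb R^2$ with $z_m-z_m'$ reversed. Let $E$ be the cell containing $z$. By genericity, $\pi$ maps $\operatorname{span}E$ onto $V^\perp$. For small $\varepsilon$, so does $\pi T_\varepsilon$, with uniformly bounded right inverses. Moreover, $\pi T_\varepsilon(z'-z)\to0$ as $\varepsilon\downarrow0$, and $E$ is open in its span. Hence, there are $z^\varepsilon\in E$ with

$$z^\varepsilon\to z,\qquad \pi T_\varepsilon z^\varepsilon=\pi T_\varepsilon z'.$$

For small $\varepsilon>0$, the last pair of $z^\varepsilon-z'$ is reversed, and the other pairs have nonpositive products. This contradicts Lemma 3.1(a) and proves the claim.

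By (3) with $r=a_m$, there is $\xi_0\in\Sigma$ with $\langle d,\xi_0\rangle\ge0$. Taking $r=a_m-(t,t)$ and $t\to\infty$ gives points of $\Sigma$ whose smaller coordinate tends to $-\infty$. They are comparable with $\xi_0$ and hence lie below it. Thus, $\langle d,\cdot\rangle$ also takes negative values on $\Sigma$.

Suppose that $\Sigma$ misses $\ell$. The part of $\Sigma$ between any two of its points is compact. So $\Sigma$ has a largest point $\xi_-$ with $\langle d,\xi_-\rangle<0$ and a smallest point $\xi_+$ with $\langle d,\xi_+\rangle>0$. Since $\xi_-\le\xi_+$ and $\xi_-\ne\xi_+$, we can choose $r<\xi_+$ such that $r\le\xi_-$ fails.

Every $\xi\in\Sigma$ satisfies $\xi\le\xi_-$ or $\xi\ge\xi_+$. In the first case $\xi\ge r$ fails, and in the second case $\xi>r$. In neither case is $\xi\in r+\Gamma$, which contradicts (3). □

**Proposition 3.1** *An $m$-dimensional subspace $V\subseteq(\mathbb R^2)^m$ satisfies (A6) if and only if it is a $P_0$ and $Q_0$ space.*

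**Proof** Let $V$ be a $P_0$ and $Q_0$ space. We prove (A6) by induction on $m$. Suppose that a certificate $\omega$ has a negative pair, say $\omega_m<0$. Put $d:=-\omega_m$ and $\ell:=d^\perp$. For $m=1$, this contradicts (2). For $m\ge2$, define

$$\widetilde V:=\{(v_1,\dots,v_{m-1}): v\in V,\ v_m\in\ell\}.$$

By (2), the condition $v_m\in\ell$ defines a hyperplane of $V$. Since $V$ is a $P_0$ space, dropping the last pair is injective on this hyperplane, and $\widetilde V$ is a $P_0$ space of dimension $m-1$. Lemma 3.2 with $a_m=0$ shows that $\widetilde V$ is a $Q_0$ space.

The vector $(\omega_1,\dots,\omega_{m-1})$ is a certificate for $\widetilde V$, so it is nonnegative by induction. Now apply Lemma 3.2 to $a=(0,\dots,0,d)$. It gives $z\in(a+V)\cap(\Gamma^{m-1}\times\ell)$, and we reach the contradiction

$$0\le\langle\omega,z\rangle=\langle\omega,a\rangle=-\|d\|^2 .$$

Conversely, let (A6) hold. If $\omega$ lies in the intersection in (2), then both $\omega$ and $-\omega$ are certificates, so $\omega=0$. Hence, $V$ is a $P_0$ space.

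Since $V+\Gamma^m$ is closed, it remains to show that $a+V$ meets $\Gamma^m$ for every $a>0$. Let $\varepsilon>0$. By Lemma 3.1(b), the cone $\pi T_\varepsilon\Gamma^m$ is open. It contains $0$ and therefore equals $V^\perp$. Thus, there are $z^\varepsilon\in\Gamma^m$ with $T_\varepsilon z^\varepsilon\in a+V$. Along a sequence $\varepsilon\downarrow0$, they all lie in one product $E=\prod_iE_i$ of closed half-axes. If they have an accumulation point, we are done.

Otherwise, $z^\varepsilon/\|z^\varepsilon\|$ accumulates at a nonzero $\kappa\in V\cap E$. Put $I:=\{i:\kappa_i\ne0\}$, and choose any falling lines $\ell_i$ for $i\notin I$. The convex set

$$\{v: v_i>0\text{ for }i\in I,\ v_i\in\ell_i\text{ for }i\notin I\}$$

misses $V$. Indeed, for a common point $v$ and small $\delta>0$, the vector $\kappa-\delta v$ would violate the $P_0$ property. Separation gives a unit vector $\omega\in V^\perp$ with $\omega_i\ge0$ for $i\in I$ and $\omega_i\perp\ell_i$ for $i\notin I$. This is a certificate, so $\omega\ge0$. From $\langle\omega,\kappa\rangle=0$, we get $\omega_i\perp E_i$ for $i\in I$.

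Let each $\ell_i$ tend to the axis containing $E_i$. Passing to a subsequence, we obtain a unit vector $\omega\in V^\perp$ with $\omega\ge0$ and $\omega\perp E$. As $T_\varepsilon z^\varepsilon\le z^\varepsilon$, this gives the contradiction

$$0<\langle\omega,a\rangle=\langle\omega,T_\varepsilon z^\varepsilon\rangle\le\langle\omega,z^\varepsilon\rangle=0.\qquad\square$$

Every nonzero certificate produces a nonoptimal stationary point for suitable data. Some care is needed to make these data feasible.

**Lemma 3.3** *Let an affine QVI satisfy (R) and violate (A6). Then there are feasible data for which (F5) fails.*

**Proof** Choose a certificate $\omega$ for which $N:=\{i:\omega_i<0\}$ has maximal size and which, subject to this, has the fewest positive coordinates. Then $N\ne\emptyset$. Put $O:=\{i:\omega_i=0\}$, and define $z$ as follows.

- For $i\in N$, let $z_i$ be the unique positive pair satisfying (S1).
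- For $i\notin N\cup O$, let $z_i$ have the entry $1$ where $\omega_i$ vanishes and $0$ elsewhere.
- For $i\in O$, set initially $z_i:=0$.

The convex cone

$$D:=\{\eta\in V^\perp:\eta\ge0,\ \langle\eta,z\rangle=0\}$$

has an element $\eta$ whose support contains the supports of all its elements. If $\eta_i$ has exactly one positive coordinate for some $i\in O$, reset $z_i:=\eta_i$ and update $D$ and $\eta$. The new cone is contained in the old one, and its elements vanish in the pair $i$. So no index is reset twice. When the process stops, (S1) or (S2) holds for every $i$, and each $\eta_i$ with $i\in O$ is zero or positive.

Outside the pairs in $O$, the vector $\eta$ is supported on the positive coordinates of $\omega$. For small $t>0$, the vector $\omega-t\eta$ is therefore a certificate, whose negative pairs are indexed by $N\cup\{i\in O:\eta_i>0\}$. Maximality gives $\eta_i=0$ for all $i\in O$. If $\eta\ne0$, we could increase $t$ until a positive coordinate vanishes, contrary to the choice of $\omega$. Thus, $D=\{0\}$. By separation, $z+V$ contains a positive vector.

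Write $z=(\lambda,w)$ and $\omega=(Ap,u)$ as in (1). For $t>0$, put

$$c:=t^3p-tA^\top\lambda,\qquad b:=tw-t^3u.$$

At $(0,t\lambda,tw)$, the first two blocks of $H$ are $t^3p$ and $t^3u$. Conditions (S1) and (S2) are invariant under $(z,\omega)\mapsto(tz,t^3\omega)$, so this is a nonoptimal constrained stationary point. The translate of $V$ belonging to $(c,b)$ has the form $t(z+t^2z')+V$ with $z'$ independent of $t$. For small $t$ it contains a positive vector, and the data are feasible. □

We can now prove the main result.

**Theorem 3.1** *For an affine QVI satisfying (R), the following are equivalent.*

*(a) (F5) holds for all feasible data.*

*(b) For all data, every constrained stationary point satisfies $\lambda\circ w=0$ and minimizes $\Theta$ globally over $\Omega$.*

*(c) (A6) holds.*

*(d) (A5) holds, and all feasible data are solvable.*

*If $G$ is nonsingular, they hold if and only if $M$ is a $P_0$ and $Q_0$ matrix.*

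**Proof** Proposition 3.1 gives the equivalence of (c) and (d), and hence the last assertion. Lemma 3.3 shows that (a) implies (c).

Under (c), case (S1) cannot occur, so every constrained stationary point has $\lambda\circ w=0$. Any stationary point with this property is also stationary over $\Omega$ for the convex function

$$\Theta_0:=\tfrac12\|L\|^2+\tfrac12\|h+w\|^2\le\Theta,$$

and the two functions agree there. It therefore minimizes both, which proves (b). For feasible data, the minimum of $\Theta_0$ is zero, so the same observation shows that (b) implies (a). □

**Corollary 3.1** *For an affine QVI satisfying (R), (F5) holds for all data if and only if (A5) holds and all data are solvable. For nonsingular $G$, this means that $M$ is a $P_0$ and $Q$ matrix.*

**Proof** By Theorem 3.1, it suffices to show that (F5) fails for some data whenever infeasible data exist. In that case, separation gives a nonzero $(Ap,u)\ge0$ in $V^\perp$. For $c:=p$ and $b:=-u$, the origin is a nonoptimal constrained stationary point. □

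**Remark 3.1** The proofs also apply to the LCP merit function $\frac12\|w-M\lambda-q\|^2+\frac12\|\lambda\circ w\|^2$ on $\mathbb R^{2m}_+$. One takes for $V$ the graph of $M$ and puts $u:=w-M\lambda-q$ and $\omega:=(-M^\top u,u)$. Hence, its stationary points solve the LCP for every feasible $q$ if and only if $M\in P_0\cap Q_0$.

**Remark 3.2** For affine QVIs with feasible data, (R) and (A6) also exclude nonoptimal stationary points of $\|H\|_r$ for $1<r\le\infty$. This includes the maximum norm used in the globalized LP-Newton method [3].

To see this, suppose that $H\ne0$, and let $(p,u,\gamma)$ be the subgradient of the norm that appears in the stationarity condition. Then $\gamma\ge0$, and $\gamma_i=0$ whenever $\lambda_iw_i=0$. The vector $\omega=(Ap,u)\in V^\perp$ satisfies (S2) if $z_i\in\Gamma$, and $\omega_i=-\gamma_i(w_i,\lambda_i)$ otherwise. By (A6), we get $\gamma=0$, $\omega\ge0$ and $\langle\omega,z\rangle=0$. For $\hat z\ge0$ in the translate of $V$ belonging to the data, it follows that $\|H\|_r=\langle\omega,z-\hat z\rangle\le0$, a contradiction.

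Convergence proofs often assume a bounded level set. Under that assumption, the $Q_0$ property can be dropped.

**Theorem 3.2** *Let an affine QVI satisfy (A5), and let the data be arbitrary. If $(x,\lambda,w)$ is a nonoptimal constrained stationary point, then*

$$\{\zeta\in\Omega:H(\zeta)=H(x,\lambda,w)\}$$

*is unbounded. In particular, if a level set $\{\zeta\in\Omega:\Theta(\zeta)\le\alpha\}$ is bounded, all constrained stationary points in it are zeros of $H$.*

**Proof** Let $z=(\lambda,w)$, and let $\omega\ne0$ be the associated certificate. Let $I$ be the set of indices for which $\omega_i$ has exactly one nonzero coordinate. Put $X_i':=\Gamma$ for $i\in I$. For $i\notin I$, let $X_i'$ be a falling line orthogonal to $\omega_i$.

The function $\langle\omega,\cdot\rangle$ is nonnegative on $X':=\prod_iX_i'$, so $\pi X'$ contains no ball around $0$. By Lemma 3.1(c), there is a nonzero $\kappa\in X'\cap V$. Since $\langle\omega,\kappa\rangle=0$, the pairs $\kappa_i$ and $z_i$ lie on the same half-axis $\Gamma\cap\omega_i^\perp$ for every $i\in I$.

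Put $X_i:=\{\xi\ge0:\xi^1\xi^2=\lambda_iw_i\}$ and $X:=\prod_iX_i$. The set in the theorem projects onto $X\cap(z+V)$. Suppose that it is bounded, and take $Y$ and $U$ from Lemma 3.1(c).

For large $t$, the point $z':=z+t\kappa$ lies outside $Y$, and all pairs of $z'-y$ have nonpositive products for every $y\in Y$. If $i\in I$ or $\kappa_i=0$, this holds because $z_i',y_i\in X_i$. Otherwise, it holds because $\kappa_i$ is reversed and $Y$ is bounded.

Fix such a $t$. As $\pi z'=\pi z$, we have $\pi T_\varepsilon z'\in U$ for small $\varepsilon>0$. Hence, $\pi T_\varepsilon(z'-y)=0$ for some $y\in Y$, contradicting Lemma 3.1(a). □

The next example shows that positive semidefiniteness in [4, Theorem 3.2] cannot simply be replaced by the $P_0$ property.

**Example 3.1** Let $n=1$, $F(x)=x-2$ and $g(y,x)=(x+2,\ y-2)^\top$. Then

$$M=\begin{pmatrix}0&1\\0&1\end{pmatrix}$$

is a $P_0$ and $S$ matrix, and all data are feasible. For every $t\ge0$, the point $x=0$, $\lambda=(t,1)$, $w=(0,1)$ has $p=-1$ and $u=(2,-1)$. It is a nonoptimal constrained stationary point. As Theorem 3.2 predicts, $H$ takes its value there on an unbounded set.

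## 4 Stationarity Results for Nonlinear QVIs

Conditions (S1) and (S2) involve only first derivatives of $H$. Proposition 3.1 can therefore be applied pointwise.

**Theorem 4.1** *Let $(x,\lambda,w)$ be a constrained stationary point of a QVI at which $G$ is nonsingular and $M$ is a $P_0$ and $Q_0$ matrix. Then $\lambda\circ w=0$. Moreover, $H(x,\lambda,w)=0$ in each of the following cases:*

*(a) $M$ is an $S$ matrix at this point;*

*(b) the constraints include constant lower and upper bounds on every $y_j$, and the gradients $\nabla h_i(x)$ with $h_i(x)>0$ are positively linearly independent.*

**Proof** By Proposition 3.1, $(Ap,u)\ge0$. So (S1) does not occur, and $\lambda\circ w=0$.

In case (a), take $v>0$ with $Mv>0$. Then $u^\top Mv=-(Ap)^\top v\le0$, which gives $u=0$ and hence $p=0$.

In case (b), the rows of $A$ include all unit vectors and their negatives. Thus, $Ap\ge0$ gives $p=0$, and then $B^\top u=0$. By (S2), $u_i>0$ implies $w_i=0$ and $h_i(x)>0$. Positive linear independence yields $u=0$. □

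This contains [4, Theorems 3.2 and 5.1]. The gain is visible for implicit obstacle problems of the kind that arise in discretized impulse control. Let $e$ be the vector of ones and $e_J$ the indicator vector of a set $J$.

**Proposition 4.1** *Let $g_i(y,x)=y_{j(i)}-\psi_i(x)$, where each $\psi_i$ is concave and $C^2$, with $\nabla\psi_i\ge0$ and $e^\top\nabla\psi_i\le1$. Let $JF(x)$ have nonpositive off-diagonal entries and positive row sums for every $x$. Then $M$ is everywhere a $P_0$ and $Q_0$ matrix. If $\hat x\in K(\hat x)$ for some $\hat x$, then (F5) holds.*

**Proof** The matrix $G=JF(x)$ is strictly diagonally dominant, hence nonsingular. Let $(Ap,u)$ be a certificate, and put $J:=\{j:p_j<0\}$. Then $u_i<0$ exactly when $j(i)\in J$.

We have $(Ge_J)_j>0$ for $j\in J$ and $(Ge_J)_j\le0$ otherwise. Likewise, $(Be_J)_i\ge0$ for $j(i)\in J$ and $(Be_J)_i\le0$ otherwise. Every term in

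$$0=p^\top Ge_J+u^\top Be_J$$

is therefore nonpositive, and each $j\in J$ contributes a negative term. Hence, $J=\emptyset$ and $p,u\ge0$. This proves (A6), and the first assertion follows from Proposition 3.1.

Further, $p^\top Ge+u^\top Be=0$ gives $p=0$ and thus $B^\top u=0$. At a constrained stationary point, $x$ consequently minimizes the convex function $u^\top h$. By (S2),

$$\|u\|^2=u^\top h(x)\le u^\top h(\hat x)\le0 .$$

So $\omega=0$, and the point is a zero of $H$. □

**Example 4.1** Take $F(x)=x+c$ on $\mathbb R^2$ and

$$K(x)=\{y: y_1\le b_1,\ y_1\le b_2+x_2,\ y_2\le b_3\},\qquad M=\begin{pmatrix}1&1&0\\1&1&-1\\0&0&1\end{pmatrix}.$$

By Proposition 4.1, (F5) holds for all data. For $u=(-2,2,1)$, we get $u\circ M^\top u=(0,0,-1)$. So $M$ is not row sufficient. In particular, it is neither positive semidefinite nor a $P$ matrix.

## 5 GNEPs

Theorem 3.1 varies all components of $b$ independently. In a game with shared constraints, the players' copies of a constraint have the same right-hand side. We show that this changes the exact condition.

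Let each player $\nu=1,\dots,n$ control one variable and solve

$$\min_{x_\nu}\ \theta_\nu(x_\nu)+c_\nu x_\nu\quad\text{s.t.}\quad Cx\le b,$$

where $C\in\mathbb R^{k\times n}$ and $\theta_\nu$ is $C^2$ with $\theta_\nu''>0$. In the KKT system, row $i$ is imposed on a nonempty set $\mathcal P_i$ of players that contains every $\nu$ with $C_{i\nu}\ne0$. This covers private bounds as well.

The constraints of the resulting QVI are indexed by the pairs $(i,\nu)$ with $\nu\in\mathcal P_i$. We have $G=\operatorname{diag}(\theta_\nu''(x_\nu))$ and

$$h_{i\nu}(x)=(Cx-b)_i,\qquad (Ap)_{i\nu}=C_{i\nu}p_\nu,\qquad B^\top u=C^\top\bar u,$$

where $\bar u_i:=\sum_{\nu\in\mathcal P_i}u_{i\nu}$. Thus, $(M^\top u)_{i\nu}=C_{i\nu}(C^\top\bar u)_\nu/G_{\nu\nu}$.

Call a nonzero $r\in\mathbb R^k_+$ an *obstruction* if, for every $i$ with $r_i>0$, there is a $\nu$ with $C_{i\nu}(C^\top r)_\nu<0$. If $u$ violates semimonotonicity of $M^\top$, then $\bar u$ is an obstruction. Conversely, an obstruction yields such a $u$ by placing each $r_i>0$ on a corresponding copy $(i,\nu)$. So $M$ is semimonotone exactly when there is no obstruction, a condition that depends only on $C$.

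**Theorem 5.1** *For these games, (F5) holds for all $c$ and all $b$ with $\{x:Cx\le b\}\ne\emptyset$ if and only if $M$ is semimonotone.*

**Proof** Let $M$ be semimonotone, and consider a constrained stationary point. If $u_{i\nu}>0$, then $w_{i\nu}=0$ and $(Cx-b)_i>0$. If $u_{i\nu}<0$, then $(Cx-b)_i<0$. Hence, the residuals of two copies of a row never have opposite signs. By (S1) and (S2),

$$\bar u_i>0\ \Rightarrow\ C_{i\nu}p_\nu\ge0\text{ for all }\nu,\qquad \bar u_i<0\ \Rightarrow\ C_{i\nu}p_\nu<0\text{ for some }\nu.\tag{4}$$

Split $\bar u=r^+-r^-$ into its positive and negative parts. Stationarity in $x$ gives $C^\top r^-=Gp+C^\top r^+$. With the first implication in (4), we obtain

$$p_\nu(C^\top r^-)_\nu\ge G_{\nu\nu}p_\nu^2\quad\text{for all }\nu.\tag{5}$$

By (5) and the second implication in (4), a nonzero $r^-$ would be an obstruction. So $r^-=0$. Then (5) gives $p=0$, and thus $C^\top r^+=0$. For a point $\hat x$ with $C\hat x\le b$, it follows that

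$$(r^+)^\top(Cx-b)=(r^+)^\top(C\hat x-b)\le0.$$

Since $r^+$ is supported on violated rows, $r^+=0$. Hence, $u=0$ and $H=0$.

Conversely, let $r$ be an obstruction with maximal support. Put $x:=0$, $p:=G^{-1}C^\top r$ and $s_{i\nu}:=C_{i\nu}p_\nu$. If $r_i=0$, then $s_{i\nu}\ge0$ for all $\nu$, since otherwise a small increase of $r_i$ would give an obstruction with larger support. We construct $b>0$ and $(\lambda,w)$ such that $\bar u=-r$ and every pair $(s_{i\nu},u_{i\nu})$ satisfies (S1) or (S2).

For a copy with $s_{i\nu}\ge0$, take $\lambda_{i\nu}=0$ and $w_{i\nu}=b_i$. Then $u_{i\nu}=0$, and (S2) holds. This settles the rows with $r_i=0$, for which we put $b_i:=1$.

Let $r_i>0$. For a copy with $s_{i\nu}<0$, condition (S1) amounts to $w_{i\nu}>0$ and

$$\lambda_{i\nu}=-s_{i\nu}w_{i\nu}^{-2},\qquad w_{i\nu}+s_{i\nu}^2w_{i\nu}^{-3}=b_i.\tag{6}$$

Pick a copy with the most negative $s_{i\nu}$, give it the slack $w_{i\nu}=t>0$, and define $b_i$ by (6). For every other copy with $s_{i\nu}<0$, take the largest root $w_{i\nu}$ of the second equation in (6). Its left-hand side is strictly convex, tends to infinity, and is at most $b_i$ at $t$. So this root exists, is at least $t$, and depends continuously on $t$. The quantity

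$$-\bar u_i=\sum_{\nu:\,s_{i\nu}<0}s_{i\nu}^2w_{i\nu}^{-3}$$

tends to $\infty$ as $t\downarrow0$ and to $0$ as $t\to\infty$. It therefore equals $r_i$ for some $t$.

Finally, choose $c$ such that $L(0,\lambda)=p$. Then $Gp+C^\top\bar u=0$, and $(0,\lambda,w)$ is a nonoptimal constrained stationary point. The feasible set is nonempty because $b>0$. □

**Corollary 5.1** *In the setting of Theorem 5.1, let each row of $Cx\le b$ either have nonnegative coefficients or be a lower bound on one variable. Then (F5) holds whenever the feasible set is nonempty.*

**Proof** Suppose that $r$ is an obstruction. A lower bound on $x_\nu$ in its support requires $(C^\top r)_\nu>0$. Therefore, the support contains a nonnegative row. This row requires $(C^\top r)_\mu<0$ for some $\mu$. But then the support contains a lower bound on $x_\mu$, a contradiction. □

For these games, the corollary removes the semidefiniteness assumption from [4, Proposition 6.1]. It also covers the games with positive coefficients in [4, Remark 6.2], where $M$ need not even be a $P_0$ matrix.

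## 6 Conclusions

For affine QVIs with nonsingular $G$, the smooth reformulation is free of nonoptimal stationary points for all feasible data exactly when $M\in P_0\cap Q_0$. Under the rank condition, the same description holds for singular $G$, with (A5) in place of the $P_0$ property. On bounded level sets, (A5) alone suffices. There, the smooth reformulation needs no stronger matrix assumption than the one used for the nonsmooth reformulation in [4].

For games with shared linear constraints, one variable per player, and separable costs with positive second derivatives, the exact condition is semimonotonicity. For general nonlinear QVIs our conditions are only sufficient, and we leave open the exact condition for shared constraints when players control several variables.
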